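# Optimistic Policy Optimization Provably Overfits Its Replay Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic value iteration is sample-efficient in linear Markov decision processes (MDPs) even though it reuses all of its data. For optimistic proximal policy optimization (OPPO), the corresponding covering argument breaks down, and the known guarantees change either the model or the algorithm. This paper shows that the algorithm itself fails. For every stepsize and every polylogarithmic bonus, we construct a linear MDP with horizon four, dimension $O(\log K)$, and a fixed, known reward, on which OPPO with data reuse has regret $K/\mathrm{polylog}(K)$ in $K$ episodes. No choice of stepsize and bonus attains $\tilde O(\sqrt K)$ regret. Without any adversary, the policy memorizes the stored transitions and makes the critic pessimistic about the optimal action. For adversarial rewards, we prove matching upper and lower bounds: under the best tuning, the regret exponent is exactly $3/4$.

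## 1 Introduction

Actor-critic methods often combine three ingredients: a Kullback-Leibler (KL)-regularized policy update, an exploration bonus, and a critic fitted to all past transitions. The last ingredient creates a statistical dependence. The regression targets are computed from the current policy, which was trained on the same transitions. In optimistic least-squares value iteration (LSVI), this dependence is harmless. The greedy value function has few parameters, and a covering argument gives $\tilde O(\sqrt K)$ regret in linear MDPs (Jin et al., 2020).

Cai et al. (2020) introduced optimistic proximal policy optimization (OPPO), which replaces the greedy step with a KL-regularized one. They ask whether this conservative step costs sample efficiency, and they prove that it does not in linear mixture MDPs. In that model, old regression targets need not be recomputed. Their acknowledgements record that an earlier version had a gap concerning the covering number of the value functions, which they closed by changing the model. The difficulty is that the policy in episode $k$ depends on all $k-1$ previous critics.

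Later work on the linear MDPs of Jin et al. avoids the difficulty through fresh samples, batching, a warm-up phase, or contracted features. This leaves the following question open:

> *Is optimistic policy optimization with full data reuse sample-efficient in linear MDPs, or can it really overfit its own data?*

We prove that it can overfit, and we determine the cost in the adversarial model of Cai et al.

- **Fixed rewards.** For any stepsize $\alpha$ and bonus scale $\beta$, there is a linear MDP with a fixed reward on which the regret is at least $K/\mathrm{poly}(\beta,\log K)$ (Theorem 3.1). Optimistic LSVI has $\tilde O(\sqrt K)$ regret on the same MDP. As a consequence, every tuning has worst-case regret at least $K^{1/2+c}$ for an absolute constant $c>0$.
- **Adversarial rewards.** Every tuning has worst-case regret $\tilde\Omega(K^{3/4})$ (Theorem 3.3). A smaller stepsize and a larger bonus than usual attain $\tilde O(K^{3/4})$ with no other change to the algorithm (Theorem 3.4).

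In the first result, the model is well specified and the regression is solved exactly. The error comes entirely from the interaction between the actor and the stored data.

### 1.1 Related Work

OPPO builds on the per-state exponential weights of Even-Dar et al. (2009). It and its close variants attain $\sqrt K$-regret in tabular MDPs (Shani et al., 2020) and linear mixture MDPs (Cai et al., 2020; He et al., 2022). Our results do not affect those theorems. For linear MDPs, the closest work is as follows.

- Agarwal et al. (2020), Zanette et al. (2021), and Liu et al. (2023) restrict data reuse, and obtain polynomial sample complexity.
- Zhong and Zhang (2023) update the policy in batches and obtain $\tilde O(K^{3/4})$ regret.
- Sherman et al. (2024) obtain $\tilde O(\sqrt K)$ regret using a reward-free warm-up and infrequent bonus updates. Cassel and Rosenberg (2024) replace the warm-up with feature contraction.
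- Lin et al. (2026) restrict the actor to a parametric class with a small covering number.

This literature identifies the sum of truncated critics as an obstacle to the analysis. To the best of our knowledge, the unmodified algorithm had neither a sublinear upper bound nor a lower bound above $\sqrt K$. Our results show that some modification is necessary for $\sqrt K$-regret.

Classical failures of linear temporal-difference methods (Baird, 1995; Tsitsiklis and Van Roy, 1997) occur even with infinite data. Ours is a failure of generalization. It is closer to adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015), where an analyst identifies a sample and then asks a query that separates it from the population. In Theorem 3.1, the learning algorithm plays the part of that analyst.

Our construction controls sample counts in the manner of R-MAX (Brafman and Tennenholtz, 2002). The upper bound uses Maurey's sampling argument (Pisier, 1981; Barron, 1993) and chaining (Dudley, 1967).

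### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$, and $\|v\|_M=(v^\top Mv)^{1/2}$. Logarithms are natural. In the lower bounds, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$, uniformly over the stated ranges of $\alpha$ and $\beta$.

## 2 Preliminaries

### 2.1 MDPs with Fixed or Adversarial Rewards

An episodic MDP has a state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, transition kernels $\mathcal P_h$, and an initial state $x_1$. In episode $k\in[K]$, the agent executes a policy $\pi^k$ and observes its trajectory $\{(x_h^k,a_h^k)\}_h$. It also observes the reward functions $r_h^k:\mathcal S\times\mathcal A\to[0,1]$.

The rewards are *fixed* if they do not depend on $k$. They are *adversarial* if $r^k$ may depend on the first $k-1$ trajectories. Let $V_1^{\pi,k}(x_1)$ be the expected total reward of $\pi$ under $r^k$. The regret is

$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\bigl(V_1^{\pi,k}(x_1)-V_1^{\pi^k,k}(x_1)\bigr).$$

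We write $(\mathbb P_hf)(x,a)$ for the expectation of $f$ under $\mathcal P_h(\cdot\mid x,a)$.

### 2.2 Linear Function Approximations

**Assumption 2.1 (Linear MDP; Jin et al., 2020).** There is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that

$$\mathcal P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot),\qquad r_h^k(x,a)=\phi(x,a)^\top\theta_h^k.$$

Here $\|\theta_h^k\|_2\le\sqrt d$, and $\mu_h$ is a vector of signed measures with $\|\int f\,d\mu_h\|_2\le\sqrt d$ for every $f:\mathcal S\to[0,1]$.

A *$K$-instance* is a linear MDP with finitely many states, $H=4$, $|\mathcal A|=K^6$, and $d=\lceil C_0\log K\rceil$, where $C_0$ is a sufficiently large absolute constant. These sizes depend only on $K$. Our lower bounds therefore also cover tunings that depend on $d$, $H$, and $|\mathcal A|$.

## 3 Algorithm and Theory

### 3.1 OPPO with Replay

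**Policy Improvement Step.** The actor applies the exponential update of OPPO with stepsize $\alpha>0$.

**Policy Evaluation Step.** As in optimistic LSVI, the critic evaluates the current value function at every stored next state and runs ridge regression. It then adds an elliptical bonus of scale $\beta\ge0$ and truncates as in OPPO.

**Algorithm 1 (OPPO with Replay).** Let $\pi^1$ be uniform, and write $\phi_h^i=\phi(x_h^i,a_h^i)$. For $k=1,\dots,K$:

1. Execute $\pi^k$ and observe $r^k$.
2. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, compute

$$\Lambda_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top,\qquad w_h^k=(\Lambda_h^k)^{-1}\sum_{i<k}\phi_h^i\,V_{h+1}^k(x_{h+1}^i),$$

$$\Gamma_h^k=\beta\|\phi\|_{(\Lambda_h^k)^{-1}},\qquad \bar Q_h^k=r_h^k+\phi^\top w_h^k+\Gamma_h^k,$$

$$Q_h^k=\min\{\bar Q_h^k,\,H-h+1\}^+,\qquad V_h^k(x)=\langle Q_h^k(x,\cdot),\pi_h^k(\cdot\mid x)\rangle.$$

3. Set $\pi_h^{k+1}(a\mid x)\propto\pi_h^k(a\mid x)\exp\{\alpha Q_h^k(x,a)\}$.

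### 3.2 Regret Analysis

All statements below concern Algorithm 1. In the lower bounds, $K$ exceeds an absolute constant.

**Theorem 3.1 (Fixed Rewards).** There is an absolute constant $C$ with the following property. For every $\alpha>0$ and $\beta\ge0$, there is a $K$-instance with fixed rewards on which, with probability at least $0.9$,

$$\mathrm{Regret}(K)\ge\frac{K}{\bigl((1+\beta)\log K\bigr)^{C}}.$$

*Proof.* Section 4 gives the construction, and Appendix C completes the proof. ∎

Any bonus scale that is polynomial in $d$, $H$, $\log|\mathcal A|$, and $\log K$ thus gives nearly linear regret. On every $K$-instance, optimistic LSVI with such a bonus has regret $\sqrt K\,\mathrm{polylog}(K)$ (Jin et al., 2020, Theorem 3.1). A larger bonus cannot restore this rate.

**Corollary 3.2.** There is an absolute constant $c>0$ such that, for every $\alpha>0$ and $\beta\geq 0$, some $K$-instance with fixed rewards has $\mathrm{Regret}(K)\ge K^{1/2+c}$ with probability at least $0.9$.

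For adversarial rewards, the next two theorems determine the exponent.

**Theorem 3.3 (Adversarial Rewards).** For every $\alpha>0$ and $\beta\geq 0$, there is a $K$-instance with adversarial rewards on which $\mathrm{Regret}(K)\ge K^{3/4}/\log^7K$ with probability at least $0.9$. If $\alpha\ge K^{-3/4}$ and $\beta\le K^{1/4}/\log^6K$, the lower bound improves to $K/50$.

*Proof.* The proof is in Appendix D. ∎

**Theorem 3.4 (Matching Upper Bound).** Let $\zeta\in(0,1)$, $\iota=\log(3dHK/\zeta)$, $\alpha\le1$, and $\beta=C_1d^{3/2}H(1+\alpha HK)\iota^2$ for a sufficiently large absolute constant $C_1$. Under Assumption 2.1 with adversarial rewards, with probability at least $1-\zeta$,

$$\mathrm{Regret}(K)=O\Bigl(\frac{H\log|\mathcal A|}{\alpha}+d^2H^2(1+\alpha HK)\sqrt K\,\iota^{5/2}\Bigr).$$

For $\alpha=K^{-3/4}$, this is $\tilde O\bigl((H\log|\mathcal A|+d^2H^3)K^{3/4}\bigr)$.

*Proof.* The proof is in Appendix E. ∎

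Extreme parameters fail for elementary reasons, which we treat separately.

**Lemma 3.5 (Extreme Parameters).** Each of the following bounds holds on some $K$-instance with fixed rewards, with probability $1-o(1)$.

1. $\mathrm{Regret}(K)\ge\min\{K,1/\alpha\}/6$.
2. $\mathrm{Regret}(K)\ge\min\{K,\beta\sqrt K\}/3$.
3. $\mathrm{Regret}(K)\ge K/4$, provided that $\beta\le16$.

*Proof.* The proof is in Appendix A. ∎

**Discussion of Mechanisms.** The logit of the actor is a sum of truncated functions. It resembles a one-hidden-layer network that gains one unit per episode, so it has room to memorize the data. The main work in Theorem 3.1 is to make the algorithm use this room on its own.

Suppose the estimated value of one stored next state dips briefly. The regression weights then move along the feature of the transition that led there. If the critic is just above the truncation level, the dip registers at the state where that transition began and at no other stored state. The critic later recovers, but the actor keeps the mark.

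We arrange such dips for one of two samples drawn from the same distribution. When a bonus later falls, the marked states react more slowly than the unmarked ones. The two samples then have different average values, and the preceding regression underestimates the optimal action. Truncation prevents overestimates in other episodes from compensating. The action is never taken, so the error is never corrected.

## 4 Proof Sketch

### 4.1 Losses and Action Types

All constructions use features of norm at most $2$ and ridge parameter $4$. Halving the features gives ridge parameter $1$ and changes no prediction or bonus. We use $O(\log K)$ coordinates, each with a bounded reward coefficient and a signed measure of bounded variation. Appending zero coordinates therefore gives the normalization in Assumption 2.1.

Each state belongs to one step, so we omit $h$. The last step leads to an absorbing state with its own coordinate. Shorter constructions are preceded by steps with no choice.

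At each state, the actions are divided into a few *types*, and actions of one type share a feature. We may thus assign the types any initial probabilities that are positive multiples of $K^{-6}$. Define the nonnegative losses

$$\ell^k(x,a)=H-h+1-Q_h^k(x,a),\qquad L^k=\sum_{k'<k}\ell^{k'},\qquad u^k(x)=H-h+1-V_h^k(x).$$

Then $\pi^k\propto\pi^1e^{-\alpha L^k}$ and $u^k=\langle\pi^k,\ell^k\rangle$. Set $\tau=\lceil9\log K/\alpha\rceil$. A type *trails* another at the same state if its cumulative loss is larger by at least $\tau$.

**Lemma 4.1 (Actor).** The following hold at every state.

1. For any two types, $\pi^k(a)\le\frac{\pi^1(a)}{\pi^1(a')}e^{-\alpha(L^k(a)-L^k(a'))}$. In particular, a trailing type has probability at most $K^{-3}$.
2. If $L^k(a)=0$, then $\pi^k(a)\ge\pi^1(a)$.
3. Suppose there are at most four types, all losses are at most $2$, and some type has $L^{k+1}\le B$. Then $\sum_{k'\le k}u^{k'}\le4(B+\tau+3)$.

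*Proof.* The proof is in Appendix B.1. ∎

A basis vector $e$ is *isolated* if every stored feature is equal or orthogonal to it. Consider an action at step $h$ with isolated feature $e$ and reward $r$. If $e$ has been stored $N$ times, with next states $y_1,\dots,y_N$, then

$$\ell^k=\Bigl(1-r-\sigma_{H-h}(N)+\frac{\sum_iu^k(y_i)}{N+4}\Bigr)^+,\qquad \sigma_v(N)=\frac{\beta}{\sqrt{N+4}}-\frac{4v}{N+4}.\tag{4.1}$$

For $\beta\ge16$, $v\in\{0,1,2\}$, and real $N\ge0$, we have

$$\sigma_v(N)\ge\frac{3\beta}{4\sqrt{N+4}},\qquad \sigma_v'(N)\le-\frac{\beta}{4(N+4)^{3/2}}.\tag{4.2}$$

Hence an action with reward $1-\sigma_{H-h}(n-\frac12)$, whose successors have no loss, has zero loss until it has been taken exactly $n$ times.

### 4.2 The Hard Instance

Assume $\alpha\ge1/K$ and $16\le\beta\le K^{1/1500}$. Set

$$n=\lceil(\beta\log K)^7\rceil,\qquad J=\lceil\log K\rceil,\qquad m=\lceil10^7\log K\rceil.$$

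For large $K$, we have $n^{200}\le K$. The exponents below serve only to separate scales. The magnitudes are

$$\gamma=3n^{-2},\quad\omega=n^{-4},\quad\kappa=\beta n^{-10},\quad\rho=\kappa\omega,\quad\delta=\kappa\omega^2,\quad\varepsilon=n^{-16},\quad\Delta=n^{-164}.$$

For $j\in[J]$, the times are

$$k_0=n^{100},\quad k_1=n^{103}\tau,\quad k_2=n^{106}\tau,\quad T_j=n^{159+j}\tau,\quad D_j=n^{-51}T_j,\quad k_*=2n^2T_1.$$

Let $p_+$ and $p_-$ be $n^{-101}/\tau$ and $n^{-104}/\tau$, rounded up to multiples of $K^{-6}$. Rounding changes them by a factor $1+o(1)$. Finally, for $l\in[n^3]$, set

$$s_l=1+l/n^3,\qquad t_l=\kappa s_l^{-1/2},\qquad \eta=\beta\varepsilon/4-\varepsilon^2\rho/320.$$

The following states have a single type. Each has its own basis vector as its feature.

| Step | State | Reward | Next state |
|---|---|---|---|
| 1 | $x_1$ | $0$ | $o$ or $z_2$, equally likely |
| 2 | $z_2$ | $0$ | some $b_j$, or $z_3$ |
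| 3 | $g_3$ | $1$ | $g_4$ |
| 3 | $z_3$ | $0$ | some $c_j$, or $z_4$ |
| 3 | $b_j$, $j\in[J]$ | $1-\sigma_1(\lceil\beta^2\rceil)$ | $g_4$ |
| 4 | $g_4$ and $c_j$, $j\in[J]$ | $1$ | absorbing |
| 4 | $z_4$ | $0$ | absorbing |

We choose the transitions from $z_2$ and $z_3$ so that an episode visits $b_j$ with probability $1/(nT_j)$ and $c_j$ with probability $n^{20}/T_j$. These visits do not depend on the agent. They act as clocks, by reducing bonuses at prescribed rates.

The agent has a choice at three kinds of states:

- the state $o$, at step 2;
- the *memory states* $(j,\psi)\in[J]\times\{\pm m^{-1/2}\}^m$, at step 3;
- the *pulse states* $(j,l)\in[J]\times[n^3]$, at step 4.

We call $j$ the *level*. The *code* $\psi$ occupies $m$ separate coordinates, on which $\theta$ and $\mu$ vanish.

| State | Type | Initial probability | Feature | Reward | Next state |
|---|---|---|---|---|---|
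| $o$ | safe | remainder | $e_{\rm safe}$ | $1-\Delta$ | $g_3$ |
| | plus | $p_+$ | $e_+$ | $1-\sigma_2(n-\frac12)+\Delta$ | uniform memory state |
| | minus | $p_-$ | $e_-$ | $1-\sigma_2(n-\frac12)$ | uniform memory state |
| | best | $K^{-6}$ | $e_{\rm safe}+e_+-e_-$ | $1$ | $g_3$ |
| $(j,\psi)$ | write | remainder | $e_{g_3}+e_{\rm write}+\varepsilon\psi$ | $1-\sigma_0(n-\frac12)$ | uniform pulse state |
| | skip | $K^{-3}$ | $e_{\rm skip}$ | $1-\sigma_1(n-\frac12)$ | $g_4$ |
| | hold | $K^{-6}$ | $(1-\eta)e_{g_3}+\eta e_{z_3}+\varepsilon\psi$ | $1-\eta$ | by linearity |
| | drop | $K^{-6}$ | $e_{b_j}$ | as at $b_j$ | $g_4$ |
| $(j,l)$ | wait | remainder | $e_{\rm wait}$ | $1-\sigma_0(n-\frac12)$ | absorbing |
| | ramp | $K^{-6}$ | $(1-t_l)e_{c_j}+t_le_{z_4}$ | $1-t_l$ | absorbing |
| | rest | $K^{-6}$ | $(1-\delta)e_{g_4}+\delta e_{z_4}$ | $1-\delta$ | absorbing |

The coordinate $e_{\rm write}$ has reward coefficient $-\sigma_0(n-\frac12)$. Its measure is the uniform distribution on pulse states minus the point mass at $g_4$. All rewards and transitions are then linear. At $o$, the type best has true value $3$, and every other type has value at most $3-\Delta$.

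### 4.3 Data Collection

We draw the randomness of the environment in advance. For each episode, we draw the first transition and the path from $z_2$. We also draw the successors $X_i^+$, $X_i^-$, and $Y_i$ of the $i$-th uses of plus, minus, and write, for $i\in[n]$.

Let $N^k(\cdot)$ count visits or uses before episode $k$. Let $B_j$ be the first $k$ with $N^k(b_j)>\lceil\beta^2\rceil$. The event $\mathcal E$ consists of the following conditions.

- **(E1)** For all $k\ge k_0$, we have $N^k(o),N^k(z_4)\ge k/3$ and $\sum_jN^k(c_j)\le kn^{-50}$.
- **(E2)** For all $j$ and $k\le3T_j$, we have $|N^k(c_j)-n^{20}k/T_j|\le n^{11}$.
- **(E3)** For all $j$, we have $3T_j\le B_j\le n^2T_j$.
- **(E4)** The $Y_i$ are distinct. The codes of the $2n$ states $X_i^\pm$ have pairwise inner products in $[-10^{-3},10^{-3}]$. For each $j$, at least $n/(2J^2)$ indices $i$ have both $X_i^+$ and $Y_i$ at level $j$.

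**Definition 4.2 (Regular Episode).** Episode $k\le K$ is *regular* if none of the following violations has occurred before it.

- **(V1)** The type best is taken.
- **(V2)** Plus is taken before episode $k_0$, minus is taken before episode $2k_1$, or either is taken more than $n$ times.
- **(V3)** Episode $k_1-1$ ends with fewer than $n$ uses of plus, or episode $k_2-1$ ends with fewer than $n$ uses of minus.
- **(V4)** Plus is not followed by write and wait, or minus is not followed by skip.

The remaining lemmas in this section are deterministic statements on $\mathcal E$.

**Lemma 4.3 (Quotas).** The following hold in every regular episode $k$.

1. We have $\ell^k(o,\mathrm{safe})\le\Delta$. If $k\le k_*$, then $\alpha L^k(o,\mathrm{safe})\le1$.
2. Each of plus, minus, write, skip, and wait has loss $0$ if it has been taken fewer than $n$ times, and loss at least $\gamma$ otherwise. This holds at every state that offers the type.

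*Proof.* The proof is in Appendix B.3. ∎

### 4.4 Memorization and Model Prediction Error

Once the data have been collected, each pulse state dips during its own time interval.

**Lemma 4.4 (Pulses).** Let $k\ge k_2$ be regular, let $y=(j,l)$, and write $s=k/T_j$.

1. If $s\notin[s_l,s_l+10\omega]$, then $u^k(y)\le2\delta$.
2. If $s\in[s_l,s_l+10\omega]$, then $u^k(y)\le(5+o(1))\rho$.
3. If $s\in[s_l+\omega/2,s_l+\omega]$, then $u^k(y)\ge(1/22-o(1))\rho$.

*Proof.* The proof is in Appendix B.4. ∎

The dips mark the states $X_i^+$ and leave the states $X_i^-$ unmarked.

**Lemma 4.5 (Memorization).** Let $k\ge k_2$ be regular. Then $\ell^k(X_i^-,\mathrm{hold})=0$ for every $i$. If $Y_i$ has level $j$ and $k\ge3T_j$, then $L^k(X_i^+,\mathrm{hold})\ge2D_j$.

*Proof.* The proof is in Appendix B.5. ∎

At time $B_j$, the value of drop falls and exposes the marks at level $j$. The resulting pessimism keeps best unused until the next level takes over.

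**Lemma 4.6 (Failure of Optimism).** Every regular episode $k>k_*$ satisfies $L^k(o,\mathrm{best})\ge\Delta k$.

*Proof.* The proof is in Appendix B.6. ∎

Appendix C deduces that all episodes are regular with high probability, and that each contributes at least $\Delta/4$ to the regret.

## 5 Conclusion

In linear MDPs with full data reuse, replacing the greedy actor by a KL-regularized one can turn $\sqrt K$-regret into nearly linear regret, even for a fixed reward. For adversarial rewards, the best achievable exponent of the resulting algorithm is $3/4$.

These are worst-case results. The constant in Theorem 3.1 is large (we obtain $C=1500$), so the construction does not indicate how common the effect is at practical scales. It also relies on truncation of the critic, which the $\sqrt K$-regret algorithms for linear MDPs in Section 1.1 avoid. For fixed rewards, the best exponent lies between $1/2+c$ and $3/4$, and its value remains open.

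## A Proof of Lemma 3.5

We use the conventions of Section 4.1. For the first two parts, the only choice is at the last step. There are two types with orthonormal features and rewards $1$ and $1-g$. The worse type has initial probability at least $1/2$.

**Part 1.** Take $g=1$. While $\alpha(k-1)\le1$, the worse type has probability at least $1/(2e)\ge1/6$.

**Part 2.** Take $g=\min\{1,\beta/\sqrt{K+4}\}$. Every bonus is at least $g$, so both types have zero loss and the policy never changes. The regret is at least $gK/2$.

**Part 3.** The only choice is at step 3. One type has feature $e_1$ and reward $1/2$, and leads to a state with reward $0$. The other has feature $e_2/32$, reward $0$, and initial probability $K^{-6}$, and leads to a state with reward $1$.

The first type always has $Q\ge1/2$. Until the second is taken, it has $Q=\beta/64\le1/4$ and hence probability at most $K^{-6}$. With probability at least $1-K^{-5}$, it is never taken, and the regret is at least $K/4$. ∎

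## B Proofs of Lemmas in Section 4

### B.1 Proof of Lemma 4.1

The normalizing constant of $\pi^1e^{-\alpha L^k}$ is at least $\pi^1(a')e^{-\alpha L^k(a')}$ and at most $1$. Together with $K^6e^{-\alpha\tau}\le K^{-3}$, this gives the first two parts.

For the third, fix a type. The episodes in which its cumulative loss is below $B+\tau$ contribute at most $B+\tau+2$ in total. In every other episode it trails, and contributes at most $2K^{-3}$. Summing over episodes and types gives the bound. ∎

### B.2 Regression at the Memory States

In a regular episode, the only stored features that are not basis vectors are those of write. The next lemma solves the corresponding block of the regression.

**Lemma B.1.** On $\mathcal E$, let $k\ge k_0$ be regular and let $N=N^k(\mathrm{write})$. Let $\psi_i$ be the code of $X_i^+$, and set

$$u_i=u^k(Y_i),\qquad\bar u=\frac{\sum_{i\le N}u_i}{N+4},\qquad Z(\psi)=\sum_{i\le N}\psi^\top\psi_i\,(u_i-\bar u).$$

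Then $u^k(g_3)=0$. Moreover, every memory state $x=(j,\psi)$ satisfies

$$\bar Q^k(x,\mathrm{write})=2-\sigma_0(n-\tfrac12)+\sigma_0(N)-\bar u+O(n^{-15}),\tag{B.1}$$

$$\ell^k(x,\mathrm{hold})=\frac{\varepsilon^2}{4}\Bigl(Z(\psi)-\frac\rho{40}+o(\rho)\Bigr)^+.\tag{B.2}$$

*Proof.* We always have $V^k(g_4)=1$. By (E1) and regularity, $M=N^k(g_3)\ge k/3-2n\ge k/4$.

**Weights.** Let $w_g$, $w_0$, and $\tilde w$ be the weights on $e_{g_3}$, $e_{\rm write}$, and the code coordinates. Define the residuals

$$\xi_i=1-u_i-w_g-w_0-\varepsilon\psi_i^\top\tilde w.$$

The ridge objective for this block is at most $n+4$ at the point $(1,0,0)$. Hence $\sum_i\xi_i^2\le n+4$ and $\sum_i|\xi_i|\le2n$. The normal equations are

$$4w_g=M(1-w_g)+\sum_i\xi_i,\qquad4w_0=\sum_i\xi_i,\qquad4\tilde w=\varepsilon\sum_i\xi_i\psi_i.$$

The first and third give $|1-w_g|\le3n/M$ and $\|\tilde w\|_2\le n\varepsilon$. Thus $\xi_i=-u_i-w_0+O(n\varepsilon^2)$. The second equation now gives $w_0=-\bar u+O(n\varepsilon^2)$. Substituting into the third gives

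$$\varepsilon\psi^\top\tilde w=-\varepsilon^2Z(\psi)/4+O(n^2\varepsilon^4).$$

By (E1), the weight on the isolated vector $e_{z_3}$ lies between $0$ and $V^k(z_4)+3n^{-50}=O(n^{-49})$.

**Bonuses.** Write $\Lambda=\Lambda_3^k$. We use $\|\phi\|_{\Lambda^{-1}}=\sup\{\phi^\top v:\|v\|_\Lambda\le1\}$.

Testing with a multiple of $e_{g_3}$ shows that the bonus at $g_3$ is at least $\beta/\sqrt{M+n+4}\ge3n/M$. Hence $u^k(g_3)=0$.

For write, testing with a multiple of $e_{\rm write}$ gives $\|\phi\|_{\Lambda^{-1}}\ge(N+4)^{-1/2}$. Conversely, let $v=(v_g,v_0,\tilde v)$ satisfy $\|v\|_\Lambda\le1$. Then $|v_g|\le M^{-1/2}$ and $\|\tilde v\|_2\le1/2$. Hence $|v_g+\varepsilon\psi^\top\tilde v|\le\varepsilon$ for every code $\psi$. The triangle inequality gives $\sqrt{N+4}\,|v_0|\le1+\sqrt N\varepsilon$, so $\phi^\top v\le(N+4)^{-1/2}+2\varepsilon$. This proves (B.1).

For hold, we have

$$(4+n\varepsilon^2)^{-1/2}\le\|\psi\|_{\Lambda^{-1}}\le\tfrac12,\qquad\|e_{g_3}\|_{\Lambda^{-1}},\ \|e_{z_3}\|_{\Lambda^{-1}}\le2/\sqrt k.$$

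Its bonus is therefore $\beta\varepsilon/2+O(\beta n\varepsilon^3+n^{-49})$. All errors are $o(\varepsilon^2\rho)$, since $\varepsilon^2\rho=\beta n^{-46}$. Thus

$$\bar Q^k(x,\mathrm{hold})=2-2\eta+\beta\varepsilon/2-\varepsilon^2Z(\psi)/4+o(\varepsilon^2\rho).$$

The definition of $\eta$ gives (B.2). ∎

### B.3 Proof of Lemma 4.3

For $k<k_0$, all stored features are basis vectors and all weights are nonnegative. Then $u^k(g_3)=0$ by (4.1). Also, write has zero loss because its bonus is at least $\beta/2$. For $k\ge k_0$, Lemma B.1 applies.

**Part 1.** By (4.1), safe has loss $(\Delta-\sigma_2(N^k(\mathrm{safe})))^+\le\Delta$. If $\alpha\le1$, then $\alpha\tau\le n$, so $\alpha\Delta k_*\le2/n$. If $\alpha>1$, then $\tau\le n$ and $k_*\le2n^{163}$. In that case, (4.2) shows that the loss is zero for all $k\le k_*$.

**Part 2.** By (4.2),

$$\sigma_v(n-1)-\sigma_v(n-\tfrac12)\ge n^{-3/2},\qquad\sigma_v(n-\tfrac12)-\sigma_v(n)\ge n^{-3/2}.$$

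Losses at successors are nonnegative. Hence (4.1) and (B.1) give loss at least $n^{-3/2}-o(n^{-3/2})\ge\gamma$ after $n$ uses.

Before $n$ uses, it suffices to show that the stored successors have loss $O(K^{-3})$. We argue by induction on $k$, and backward through the steps. The claim is immediate for wait and skip.

By (V4), plus, write, and wait have the same count. While this count is below $n$, wait has zero current and cumulative loss. Lemma 4.1(2) gives $u^k(Y_i)=O(K^{-3})$, so write has zero loss. The same argument gives $u^k(X_i^+)=O(K^{-3})$, so plus has zero loss.

Minus and skip also have the same count. If it is zero, there are no stored successors. If it lies in $[1,n-1]$, then $k>2k_1$. Write has had loss at least $\gamma$ since episode $k_1$, so it trails skip. By Lemma 4.1(1), each of write, hold, and drop has probability at most $K^{-3}$. Hence $u^k(X_i^-)=O(K^{-3})$. ∎

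### B.4 Proof of Lemma 4.4

The Gram matrix at step 4 is diagonal. The loss of rest is always at most $\delta$, and it is at least $\delta-O(n^{-49})$ from episode $k_0$ on. Wait trails rest for $k\ge k_2$, since $\gamma(k-k_1)-\delta k\ge\tau$.

The loss of ramp is

$$\Biggl(t_l-\beta\sqrt{\frac{(1-t_l)^2}{N^k(c_j)+4}+\frac{t_l^2}{N^k(z_4)+4}}\Biggr)^+.$$

By (E1) and (E2), it is zero for $s<1/2$ and at least $\kappa/10$ for $s>3$. For $s\in[1/2,3]$, it equals

$$\kappa\bigl((s_l^{-1/2}-s^{-1/2})^++O(n^{-9})\bigr).\tag{B.3}$$

The derivative of $-s^{-1/2}$ lies in $[1/11,1/2]$ on $[1,3]$. Summing the losses therefore gives, for $s\in[s_l,3]$,

$$\frac{(s-s_l)^2}{22\omega^2}-o(1)\le\frac{L^k(y,\mathrm{ramp})}{\delta T_j}\le\frac{(s-s_l)^2}{4\omega^2}+o(1),\qquad\frac{L^k(y,\mathrm{rest})}{\delta T_j}=s-o(1).$$

Since $\tau=o(\delta T_j)$, rest trails ramp for $s\in[s_l,s_l+\omega]$. With (B.3), this gives Part 3.

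Likewise, ramp trails rest for $s\in[s_l+10\omega,3]$. It continues to trail for $s>3$, because $\kappa/10>\delta$. For $s<s_l$, the loss of ramp is $o(\delta)$. These facts give Part 1.

For $s\in[s_l,s_l+10\omega]$, both ramp and rest have loss at most $(5+o(1))\rho$. This gives Part 2. ∎

### B.5 Proof of Lemma 4.5

The intervals $[s_lT_j,(s_l+10\omega)T_j]$ are pairwise disjoint, and the $Y_i$ are distinct. In the notation of Lemma B.1, Lemma 4.4 gives

$$\sum_iu_i\le(5+o(1))\rho+2n\delta\le6\rho,\qquad\bar u\le6\rho/n,\qquad\sum_i|u_i-\bar u|\le12\rho.$$

If $\psi$ is the code of some $X_i^-$, then (E4) gives $Z(\psi)\le0.012\rho$. By (B.2), hold has zero loss there.

Now let $Y_i=(j,l)$. For $k/T_j\in[s_l+\omega/2,s_l+\omega]$, we have

$$Z(\psi_i)\ge u_i-\bar u-0.012\rho\ge(1/22-0.012-o(1))\rho.$$

By (B.2), hold has loss at least $\varepsilon^2\rho/500$ at $X_i^+$. There are at least $\omega T_j/3$ such episodes, all before $3T_j$. Their total loss is at least $\beta n^{-50}T_j/1500\ge2D_j$. ∎

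### B.6 Proof of Lemma 4.6

Let $j$ be the largest level with $2n^2T_j<k$. Since $T_J\ge K$, we have $k\le2n^3T_j$. By (E3), the interval $I=[B_j,B_j+D_j)$ lies between $3T_j$ and $k$.

**Marked states.** By (4.1), the loss of drop at level $j$ in episode $k'$ is

$$\bigl(\sigma_1(\lceil\beta^2\rceil)-\sigma_1(N^{k'}(b_j))\bigr)^+.$$

It is zero before $B_j$. By (4.2), it lies in $[1/(5\beta^2),1]$ from then on. In particular, its cumulative loss is at most $D_j$ throughout $I$.

Suppose $X_i^+$ and $Y_i$ both have level $j$. Throughout $I$, hold has cumulative loss at least $2D_j$ at $X_i^+$, by Lemma 4.5. Write and skip have cumulative loss at least $\gamma(3T_j-k_2)\ge2D_j$. Since $D_j\ge\tau$, all three trail drop. Hence

$$u^{k'}(X_i^+)\ge\frac1{6\beta^2}\qquad\text{for all }k'\in I.$$

**Unmarked states.** By Lemma 4.5, hold has cumulative loss at most $2k_2$ at each $X_i^-$. Lemma 4.1(3) gives $\sum_{k'\in I}u^{k'}(X_i^-)\le9k_2$.

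**The optimal action.** The Gram matrix at step 2 is diagonal. For $k'\in I$, the weight on $e_{\rm safe}$ is at most $2$, and the bonus of best is at most $2\beta/\sqrt n$. Therefore

$$\ell^{k'}(o,\mathrm{best})\ge\frac1{n+4}\sum_{i=1}^n\bigl(u^{k'}(X_i^+)-u^{k'}(X_i^-)\bigr)-\frac{2\beta}{\sqrt n}.$$

We sum over $I$ and use (E4). Since all losses are nonnegative,

$$L^k(o,\mathrm{best})\ge\frac n{n+4}\Bigl(\frac{D_j}{12\beta^2J^2}-9k_2\Bigr)-\frac{2\beta D_j}{\sqrt n}\ge\frac{D_j}n.$$

The last step holds because $k_2/D_j\le n^{-3}$ and $\beta/\sqrt n=o(\beta^{-2}J^{-2})$. Finally, $D_j/n=n^{-52}T_j\ge n^{-55}k/2\ge\Delta k$. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

Take $C=1500$. Lemma 3.5 proves the theorem if $\alpha<1/K$, $\beta<16$, or $\beta>K^{1/1500}$. Otherwise, we use the instance of Section 4.2.

**The environment.** Each condition in $\mathcal E$ holds with probability $1-o(1)$.

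- For (E1), apply Chernoff bounds and sum over $k\ge k_0$. The probability of visiting some $c_j$ in an episode is at most $2n^{-140}$.
- For (E2), Kolmogorov's maximal inequality gives failure probability $O(n^{-2})$ per level.
- For (E3), the probability of any visit to $b_j$ before $3T_j$ is at most $3/n$. The number of visits before $n^2T_j$ has mean $n-o(1)$, so a Chernoff bound applies.
- For (E4), the $Y_i$ collide with probability at most $1/n$. Each pair of codes fails with probability at most $2e^{-m/(2\cdot10^6)}\le2K^{-5}$. Each level count has mean $n/J^2$, so a Chernoff bound applies.

**The agent.** Condition on environment draws in $\mathcal E$. We bound the probability that each kind of violation is the first to occur.

*(V1).* Lemmas 4.1(1), 4.3(1), and 4.6 give $\pi^k(\mathrm{best}\mid o)\le3K^{-6}$ in every regular episode.

*(V2).* In regular episodes up to $k_*$, plus and minus have probabilities at most $3p_+$ and $3p_-$. An early use thus has probability at most $3p_+k_0+6p_-k_1=O(1/n)$.

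Suppose one of them is taken for the $n$-th time in episode $k'<k_2$. A further use within the next $n^2\tau$ episodes has probability $O(n^{-99})$. In any later regular episode $k$, its cumulative loss exceeds that of safe by at least

$$(\gamma-\Delta)(k-k'-1)-\Delta k_2\ge\tau.$$

It then has probability at most $K^{-3}$.

*(V3).* Before its $n$-th use, plus has probability at least $p_+$ at each regular visit to $o$, by Lemmas 4.1(2) and 4.3. There are at least $k_1/3$ visits before $k_1$, and $p_+k_1/3\ge n^2/3$. Comparison with a binomial variable gives failure probability $o(1)$. The argument for minus is the same, with $p_-$ and $k_2$.

*(V4).* At each of the first $n$ uses of plus, write and wait have zero cumulative loss. Each then has probability $1-O(K^{-3})$. At each permitted use of minus, write trails skip and skip has zero cumulative loss. Thus skip has probability $1-O(K^{-3})$.

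All $K$ episodes are therefore regular with probability $1-o(1)$. Each has regret at least $\frac12\Delta(1-3K^{-6})$. Hence

$$\mathrm{Regret}(K)\ge\frac{K}{4n^{164}}\ge\frac K{((1+\beta)\log K)^{1500}},$$

which proves Theorem 3.1.

For Corollary 3.2, take $c=1/4000$. If $\beta\ge3K^c$, use Lemma 3.5(2). Otherwise, Theorem 3.1 gives regret at least $K^{5/8}/(4\log K)^{1500}\ge K^{1/2+c}$. ∎

## D Proof of Theorem 3.3

By Lemma 3.5, it suffices to prove regret $K/50$ when $\alpha\ge K^{-3/4}$ and $16\le\beta\le K^{1/4}/\log^6K$. We keep the conventions of Section 4.1 and choose new parameters:

$$n=\Bigl\lceil\frac{\sqrt K}{\log^{10}K}\Bigr\rceil,\qquad m=\Bigl\lceil\log_2\frac{\sqrt K}{\log^9K}\Bigr\rceil,\qquad D=K^{3/4}\log^2K.$$

Then $\beta=o(\sqrt n)$, $n=o(2^m)$, and $\tau=o(D)$. We ignore the rounding of fractions of $K$.

**The instance.** At step 3, the state is $o$ or $z$ with equal probability. The state $o$ offers four types.

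- Safe has feature $e_{\rm safe}$ and leads to a state with reward $1$.
- Plus and minus have features $e_\pm$ and initial probabilities $(1+o(1))n/K$. Both lead to a uniform $x\in\{0,1\}^m$.
- Best has feature $e_{\rm safe}+\frac12(e_+-e_-)$ and initial probability $K^{-6}$. It has the same successor as safe.

The state $z$ has its own coordinate and leads uniformly to one of $4m$ states with a single type. Their features are basis vectors $e_{b,i,v}$, where $b,v\in\{0,1\}$ and $i\in[m]$.

Each $x\in\{0,1\}^m$ offers the type wait, with its own coordinate. It also offers two types $b\in\{0,1\}$, with initial probabilities $K^{-6}$ and features

$$\frac1m\sum_{i=1}^me_{b,i,x_i}+\frac{e_0}\beta.$$

The coordinate $e_0$ has zero reward and zero measure. Every other reward coefficient is $1$ unless specified below.

**Collection.** During the first $K/4$ episodes, all types other than best have zero loss. After that, the adversary sets the coefficients of $e_\pm$ to $0$.

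By Chernoff bounds, with probability $1-o(1)$ each of plus and minus is taken at least $n/10$ times by $K/4$, and at most $n$ times by $K/3$. After $K/4$, their losses are at least $0.9$, so they trail safe from $K/3$ on.

Until $K/3$, wait has zero loss. With probability $1-o(1)$, it is therefore the only type taken at the states $x$ in this period. From $K/3$ on, the adversary sets its reward to $0$, which gives it loss at least $0.9$.

We show below that plus, minus, and best have probability $O(K^{-3})$ in all later episodes, provided that none of them is taken again. We may therefore work on the event that they are not, and that best has never been taken. All Gram matrices are then diagonal.

Let $f(x)=1$ if $x$ was reached by plus, and $f(x)=-1$ otherwise. The expected number of minus samples with $f=1$ is at most $n^2/2^m=o(n)$. Hence their number is $o(n)$ with probability $1-o(1)$.

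Also with probability $1-o(1)$, every $e_{b,i,v}$ has been stored at least $K/(30m)$ times by $K/3$. From then on, the bonus of $(x,b)$ lies in $[\frac12,\frac12+O(\beta^2/K)]$. Thus

$$\ell^k(x,b)=\bigl(\tfrac12-r^k(x,b)\bigr)^++O(\beta^2/K),\qquad\ell^k(x,b)\le\tfrac12.\tag{D.1}$$

The errors in (D.1) sum to $O(\beta^2)=o(D)$ over all episodes.

**Memorization.** For $S\subseteq[m]$ and $-1\le t\le m$, define $g_{S,t}(x)=(\sum_{i\in S}x_i-t)^+$. Checking integer values of $\sum_{i\in S}x_i$ gives

$$(-1)^{\sum_{i\in S}x_i}=g_{\emptyset,-1}-2g_{S,0}-4\sum_{t=1}^{m-1}(-1)^tg_{S,t}.$$

By Parseval's identity, the Fourier coefficients of $f$ have absolute sum at most $2^{m/2}$. Hence $f$ is a linear combination of at most $(m+1)2^m$ of these functions. The coefficients have absolute sum at most $4m2^{m/2}$.

For a function $g_{S,t}$ in this expansion and $\lambda\in[0,1]$, the adversary can give $e_{b,i,v}$ the coefficient

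$$\tfrac12-\tfrac\lambda2\bigl(v\,\mathbf 1\{i\in S\}-t/m\bigr)\in[0,1].$$

Up to the error in (D.1), type $b$ then has loss $\lambda g_{S,t}/(2m)$. The other type keeps reward $1$ and has zero loss.

A term with coefficient $c$ is assigned $\lceil2mD|c|\rceil$ episodes. We use $b=1$ if $c>0$ and $b=0$ otherwise, and choose $\lambda$ so that the total loss is $D|c|g_{S,t}$. The number of episodes needed is at most

$$8m^2D2^{m/2}+(m+1)2^m=o(K).$$

The adversary schedules them between $K/3$ and $K/2$. At $k=K/2$, every $x$ then satisfies

$$L^k(x,1)-L^k(x,0)=Df(x)+o(D).\tag{D.2}$$

**Pessimism.** From $K/2$ on, the coefficients of $e_{\rm safe}$, $e_+$, and $e_-$ are $0.9$, $0.2$, and $0$. The adversary alternates the rewards of types $(0,1)$ between $(0,1)$ and $(1,0)$, starting with $(0,1)$. This preserves (D.2). Wait trails both types, so the actor at $x$ selects type $0$ if $f(x)=1$ and type $1$ otherwise, up to probability $O(K^{-3})$.

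In the first episode of each pair, the weights on $e_+$ and $e_-$ are therefore $\frac12+o(1)$ and $1-o(1)$. The bonus of best is $o(1)$, so its loss is at least $\frac14-o(1)$. In the second episode, its loss is nonnegative.

Safe has loss zero before $K/2$ and at most $0.1$ per episode afterwards. Hence $L^k(o,\mathrm{best})\ge L^k(o,\mathrm{safe})$ throughout, and best has probability at most $2K^{-6}$. Plus and minus have loss at least $0.7$ and continue to trail. This proves the claim made in the collection stage.

Best earns the largest possible return from $o$, namely $2$, in every episode. In the last $K/2$ episodes, every other type earns at most $1.9$. The regret is thus at least $(1-o(1))K/40\ge K/50$. ∎

## E Proof of Theorem 3.4

**Covering the value functions.** Fix a step $h$. Comparing the ridge solution with zero gives $\|w_h^k\|_2\le H\sqrt K$. Set $R=\sqrt d(1+\beta)+H\sqrt K$. Every $Q_h^k$ equals $q\circ\phi$ for some $q$ in

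$$\mathcal Q=\bigl\{v\mapsto\min\{v^\top b+\|Mv\|_2,\,H-h+1\}^+:\ \|b\|_2\le R,\ \|M\|_F\le R\bigr\}.$$

These functions are $2R$-Lipschitz on the unit ball, and $0\in\mathcal Q$. Thus $V_h^k$ belongs to the class $\mathcal V$ of functions

$$x\mapsto\bigl\langle q(\phi(x,\cdot)),\ \mathrm{softmax}\bigl(\alpha K\,\bar q(\phi(x,\cdot))\bigr)\bigr\rangle,\qquad q\in\mathcal Q,\ \bar q\in\mathrm{conv}(\mathcal Q).$$

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. To cover $\mathcal V$ within $\epsilon$ in the supremum norm, it therefore suffices to cover $q$ and $\bar q$ within $\epsilon'=\epsilon/(1+2\alpha HK)$.

Let $\epsilon\in[H/(2K),H]$. Draw $s$ independent members of $\mathcal Q$ from the mixture defining $\bar q$. Apply Hoeffding's inequality on an $\epsilon'/(16R)$-net of the unit ball. For some $s=O(dH^2\iota/\epsilon'^2)$, their average is within $\epsilon'/2$ of $\bar q$ everywhere, with positive probability.

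Rounding the $d+d^2$ parameters of each sampled function, and of $q$, gives an $\epsilon$-cover $\mathcal N_\epsilon$ of $\mathcal V$ with

$$\epsilon\sqrt{\log|\mathcal N_\epsilon|}=O(\beta_0),\qquad\beta_0=d^{3/2}H(1+\alpha HK)\iota.\tag{E.1}$$

The implied constant depends only logarithmically on $C_1$.

**Chaining.** Let $\xi_h^k(f)$ be the linear functional in Lemma F.1. Set $\epsilon_i=H2^{-i}$ for $0\le i\le I=\lceil\log_2K\rceil$. For $V$ in the class at step $h+1$, choose $f_i\in\mathcal N_{\epsilon_i}$ within $\epsilon_i$ of $V$, with $f_0=0$. Then $\|f_i-f_{i-1}\|_\infty\le3\epsilon_i$.

Apply Lemma F.1 to all such differences, with a union bound over pairs, scales, and steps. By (E.1), with probability at least $1-\zeta/2$, they all satisfy

$$\|\xi_h^k(f_i-f_{i-1})\|_{(\Lambda_h^k)^{-1}}=O(\beta_0)\qquad\text{for all }k.$$

The remainder $V-f_I$ contributes at most $2\sqrt K\epsilon_I\le2H$. Hence $\|\xi_h^k(V_{h+1}^k)\|_{(\Lambda_h^k)^{-1}}=O(\beta_0\iota)$.

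**Optimism and regret.** Assumption 2.1 gives

$$\phi^\top w_h^k-\mathbb P_hV_{h+1}^k=\phi^\top(\Lambda_h^k)^{-1}\Bigl(\xi_h^k(V_{h+1}^k)-\int V_{h+1}^k\,d\mu_h\Bigr).$$

The integral has norm at most $H\sqrt d$. For large $C_1$, the absolute value of the right side is therefore at most $\Gamma_h^k$. Since $0\le r_h^k+\mathbb P_hV_{h+1}^k\le H-h+1$, condition (F.1) holds.

Lemmas F.2 and F.3 now bound the regret by

$$\frac{H\log|\mathcal A|}\alpha+\frac{\alpha H^3K}2+4\sqrt{H^3K\log(4/\zeta)}+2\beta H\sqrt{2dK\log(1+K)}.$$

Substituting $\beta$ proves the theorem. ∎

## F Supporting Lemmas

The following published results are stated for Algorithm 1.

**Lemma F.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** Fix $h$ and a bounded function $f$ on $\mathcal S$. Let

$$\xi_h^k(f)=\sum_{i<k}\phi_h^i\bigl(f(x_{h+1}^i)-(\mathbb P_hf)(x_h^i,a_h^i)\bigr).$$

For any $\zeta'\in(0,1)$, with probability at least $1-\zeta'$, every $k\le K$ satisfies

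$$\|\xi_h^k(f)\|^2_{(\Lambda_h^k)^{-1}}\le\|f\|_\infty^2\bigl(d\log(1+K)+2\log(1/\zeta')\bigr).$$

**Lemma F.2 (Abbasi-Yadkori et al., 2011, Lemma 11).** For each $h$,

$$\sum_{k=1}^K\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2d\log(1+K).$$

**Lemma F.3 (Cai et al., 2020, Lemma 4.2 and Appendix C).** With probability at least $1-\zeta/2$, the following implication holds. If

$$0\le Q_h^k-r_h^k-\mathbb P_hV_{h+1}^k\le2\Gamma_h^k\quad\text{pointwise for all }k,h,\tag{F.1}$$

then

$$\mathrm{Regret}(K)\le\frac{H\log|\mathcal A|}\alpha+\frac{\alpha H^3K}2+4\sqrt{H^3K\log(4/\zeta)}+2\sum_{k,h}\Gamma_h^k(x_h^k,a_h^k).$$

This combines their regret decomposition with their bounds on its mirror-descent and martingale terms. None of these steps uses an assumption on the transitions.
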